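\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Occupation-Measure Mean-Field Control:\\ A Short Proof that the Frank--Wolfe Oracle Is Classical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Occupation-measure mean-field control plans the motion of a large population by optimizing over measures that satisfy a linear Liouville equation. Yu, You and Pei showed that each Frank--Wolfe (FW) subproblem in this formulation is solved by aggregating classical optimal trajectories. Their proof rests on the superposition principle and the relaxation theorem for differential inclusions. This paper gives a one-page proof that uses neither. We minimize the cost over paths that satisfy the integral form of the dynamics up to a fixed tolerance, and average the result against a smooth kernel. The average is a test function that certifies optimality. Unlike the usual arguments that smooth a value function, the proof needs no Lipschitz estimate for that function and no viscosity or almost-everywhere derivatives. The costs need only be continuous, and no convexity is assumed. The $\mathcal O(1/k)$ rate for convex objectives then follows by the standard argument.
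\end{abstract}

\section{Introduction}

Swarms of aerial vehicles and satellite constellations can contain too many agents for their trajectories to be optimized jointly. Mean-field control optimizes their distribution instead. Yu, You and Pei~\cite{YYP} describe this distribution by occupation measures, in which the dynamics are linear constraints~\cite{LHPT}, and apply the Frank--Wolfe (FW) method. Their main theorem says that the linear subproblem over measures is solved by one classical optimal control problem for each initial state. This is what makes the algorithm implementable and gives it the usual $\mathcal O(1/k)$ rate.

The difficulty is to show that no feasible measure is cheaper than the classical trajectories. Three approaches to such statements are known. The first decomposes the measure into relaxed trajectories by the superposition principle~\cite[Theorem~8.2.1]{AGS}, and approximates these by the relaxation theorem~\cite[Theorem~2.7.2]{VinterBook}. It is used in~\cite{YYP}, in its sequel~\cite{YYPhet}, and in~\cite{AKRsuff}. The second is the convex duality of Lewis and Vinter~\cite{LV,Vinter93}, which represents the optimal value by smooth subsolutions of the Hamilton--Jacobi--Bellman (HJB) equation; see also~\cite{FV,CN}. Vinter's theorem assumes convex velocity sets, so here it would have to be combined with a relaxation theorem.

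The third approach obtains a test function by smoothing a value function~\cite{GQ,BGQ}. It is the shortest earlier route we know and the closest to ours. In its usual form it has four stages: reduce to Lipschitz costs, prove regularity of the value function, derive the HJB inequality in the viscosity or almost-everywhere sense, and carry that inequality through a convolution. The last stage uses either a commutator estimate or Krylov's method of shaking the coefficients~\cite{Krylov,BJ}, which perturbs the control problem before convolving.

We keep Krylov's idea of perturbing first and convolving afterwards. The simplification lies in the choice of perturbation: we admit arbitrary Borel paths and bound only their error in the \emph{integral} equation. Such a path may rest at a point for a short time, which yields an exact inequality along straight lines directly from the definition. This one observation replaces the four stages above. Approximate trajectories play a similar role in Conley's construction of Lyapunov functions~\cite{Conley}; see also~\cite{BS}. Neither the existence of nearly optimal smooth subsolutions nor their use as test functions is new. The contributions are the following.
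\begin{itemize}
\item \textbf{Direct construction of the test function:} A single formula produces a smooth subsolution. Its verification takes one concatenation of paths and one Gronwall comparison. The function being smoothed need only be bounded and Borel.
\item \textbf{Self-contained proof of the oracle theorem:} We prove the theorem of~\cite{YYP} for any initial distribution, any compact state and control sets, and continuous costs. Only basic integration theory and the basic theory of Lipschitz differential equations are used.
\end{itemize}

Section~\ref{sec:problem} recalls the problem. Section~\ref{sec:properties} constructs the test function and deduces the lower bound. Section~\ref{sec:fw} states the two FW theorems, and Section~\ref{sec:conclusion} concludes. The appendices derive the theorems from the lower bound.

\section{The Occupation-Measure Framework}\label{sec:problem}

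\subsection{Dynamics and Occupation Measures}

Let $T>0$, let $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ be nonempty and compact, and put $\Sigma=[0,T]\times\mathcal X\times\mathcal U$. As in~\cite{YYP}, the map $f:\mathbb R^{n_x}\times\mathcal U\to\mathbb R^{n_x}$ is continuous and satisfies
\[
|f(x,u)-f(y,u)|\le\Lambda|x-y|\qquad\text{for all }x,y,u.
\]
The running cost $\ell_0$, terminal cost $\Psi$ and interaction kernel $W$ are continuous, with state argument in $\mathbb R^{n_x}$. Each $\xi\in\mathcal X$ and each measurable $\mathcal U$-valued control determine a unique solution of $\dot x=f(x,u)$, $x(0)=\xi$. Since $f$ grows at most linearly, we can fix a closed ball $K\supset\mathcal X$ that contains all these solutions up to time $T+1$.

Let $\Gamma$ be the set of solution--control pairs $\omega=(x(\cdot),u(\cdot))$ on $[0,T]$ whose state remains in $\mathcal X$. Writing $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$, we define the occupation measures of $\omega\in\Gamma$ by
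\[
\langle\varphi,\mu[\omega]\rangle=\int_0^T\varphi(t,x(t),u(t))\,dt,
\qquad \nu[\omega]=\delta_{x(T)}.
\]

\subsection{Problem Statement}

Fix a probability measure $\rho_0$ on $\mathcal X$. The feasible set $\Delta$ consists of the pairs $(\mu,\nu)$ of nonnegative Borel measures on $\Sigma$ and $\mathcal X$, of masses $T$ and $1$, such that
\begin{equation}\label{eq:liouville}
\langle v(T,\cdot),\nu\rangle-\langle v(0,\cdot),\rho_0\rangle
=\langle\partial_tv+\nabla_xv\cdot f,\mu\rangle
\end{equation}
for every $v$ of class $C^1$ near $[0,T]\times\mathcal X$. Test functions depending only on $t$ show that the time marginal of $\mu$ is Lebesgue measure. Let $\rho^\mu_t$ be the conditional law of the state at time $t$; it is needed only to define the costs. The problem is to minimize
\[
J(\mu,\nu)=\langle\ell_0,\mu\rangle
+\lambda\int_0^T\!\!\iint W(x-y)\,d\rho_t^\mu(x)\,d\rho_t^\mu(y)\,dt
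+\langle\Psi,\nu\rangle
\]
over $\Delta$. The linearized running cost at $\mu$ is
\begin{equation}\label{eq:g}
g_\mu(t,x,u)=\ell_0(t,x,u)+2\lambda\int W(x-y)\,d\rho^\mu_t(y).
\end{equation}

Call $g$ a \emph{Carath\'eodory cost} if it is bounded and Borel on $[0,T]\times K\times\mathcal U$ and continuous in $(x,u)$ for each $t$. Every $g_\mu$ is such a cost. For a Carath\'eodory cost $g$ and $\xi\in\mathcal X$, set
\begin{equation}\label{eq:V}
V_g(\xi)=\inf_{\substack{\dot x=f(x,u)\\ x(0)=\xi}}
\left\{\int_0^Tg(t,x(t),u(t))\,dt+\Psi(x(T))\right\},
\end{equation}
the infimum being over measurable controls $u:[0,T]\to\mathcal U$. The function $V_g$ is bounded. It is also Borel, being an infimum of continuous functions of $\xi$.

\section{Properties of the Linearized Problem}\label{sec:properties}

The following lemma contains the main argument.

\begin{Lemma}[Smooth Subsolution]\label{lem:sub}
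Let $g$ be continuous on $[0,T]\times K\times\mathcal U$ and let $\varepsilon>0$. There is $v\in C^\infty(\mathbb R^{1+n_x})$ such that
\begin{enumerate}
\item[(a)] $g+\partial_tv+\nabla_xv\cdot f\ge0$ on $\Sigma$;
\item[(b)] $v(T,\cdot)\le\Psi$ on $\mathcal X$;
\item[(c)] $v(0,\cdot)\ge V_g-\varepsilon$ on $\mathcal X$.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $v$ works for $g+\beta$ with $\beta$ constant, then $v-\beta(T-t)$ works for $g$. So assume $g\ge0$. Write $z=(t,x)$, $b(z,u)=(1,f(x,u))$ and $M=\sup_{\mathcal X}V_g$.

A \emph{path} $\pi$ is any Borel map $s\mapsto(z(s),u(s))=(t(s),x(s),u(s))$ from an interval $[0,S]$, $S\ge0$, into $\Sigma$, with $t(S)=T$. It need not be continuous or obey the dynamics. Its cost, and its error relative to a starting point $p\in\mathbb R^{1+n_x}$, are
\begin{align*}
c(\pi)&=\int_0^Sg(z(s),u(s))\,ds+\Psi(x(S)),\\
e(\pi,p)&=\sup_{0\le s\le S}\Big|z(s)-p-\int_0^sb(z(r),u(r))\,dr\Big|.
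\end{align*}
Let $\delta\in(0,1/3)$, to be chosen in (c), and let $\eta$ be a smooth probability density on $\mathbb R^{1+n_x}$ supported in $\{|a|\le\delta\}$. Define
\begin{equation}\label{eq:wv}
w(p)=\inf\big(\{M\}\cup\{c(\pi):e(\pi,p)<2\delta\}\big),
\qquad v(z)=\int w(z+a)\,\eta(a)\,da.
\end{equation}
The function $w$ is bounded because $g\ge0$. Its strict sublevel sets are open because each $e(\pi,\cdot)$ is continuous. Hence $w$ is Borel and $v$ is smooth. Below, $a$ is any vector with $|a|\le\delta$.

(a) Fix $(z,u)\in\Sigma$, put $q=b(z,u)$, and let $0<h<\delta/|q|$. Given a path $\pi$ with $e(\pi,z+a+hq)<2\delta$, let $\pi'$ rest at $(z,u)$ on $[0,h)$ and then follow $\pi$. Consider the vector inside the norm in $e(\pi',z+a)$. For $s<h$ it equals $-a-sq$, of length at most $\delta+h|q|<2\delta$. For $s\ge h$ it equals the vector in $e(\pi,z+a+hq)$ at time $s-h$. Thus $e(\pi',z+a)<2\delta$, while $c(\pi')=hg(z,u)+c(\pi)$. Since also $w(z+a)\le M\le hg(z,u)+M$, we obtain
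\begin{equation}\label{eq:step}
w(z+a)\le hg(z,u)+w(z+a+hq).
\end{equation}
Averaging over $a$ gives $v(z)\le hg(z,u)+v(z+hq)$. Subtract $v(z)$, divide by $h$ and let $h\downarrow0$ to get (a).

(b) Let $x\in\mathcal X$. A path with $S=0$ and $z(0)=(T,x)$ has cost $\Psi(x)$, and its error relative to $(T,x)+a$ is $|a|<2\delta$. So $w((T,x)+a)\le\Psi(x)$, and averaging gives (b).

(c) Let $\xi\in\mathcal X$ and let $\pi$ satisfy $e(\pi,(0,\xi)+a)<2\delta$. Then, for $0\le s\le S$,
\[
|t(s)-s|<3\delta,\qquad
\Big|x(s)-\xi-\int_0^sf(x(r),u(r))\,dr\Big|<3\delta.
\]
In particular $|T-S|<3\delta<1$. Extend $u$ by a constant beyond $S$, and let $y$ solve $\dot y=f(y,u)$, $y(0)=\xi$, on $[0,T+1]$. Gronwall's inequality gives $|x(s)-y(s)|\le3\delta\exp(\Lambda(T+1))$ on $[0,S]$. Also $|y(S)-y(T)|\le3\delta\max_{K\times\mathcal U}|f|$. Hence
\[
|z(s)-(s,y(s))|\le C\delta\quad(0\le s\le S),\qquad |x(S)-y(T)|\le C\delta,
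\]
where $C$ depends only on $f$, $K$, $\mathcal U$ and $T$. Let $\kappa$ be a common modulus of continuity of $g$ and $\Psi|_K$. Comparing the running costs on $[0,\min(S,T)]$ and using $0\le g\le\max g$ on the remaining interval, we find
\begin{align*}
V_g(\xi)&\le\int_0^Tg(s,y(s),u(s))\,ds+\Psi(y(T))\\
&\le c(\pi)+(T+1)\kappa(C\delta)+3\delta\max g.
\end{align*}
Choose $\delta$ so that the last two terms sum to at most $\varepsilon$. This choice is independent of $\xi$, $a$ and $\pi$. Since also $M\ge V_g(\xi)$, we have $w((0,\xi)+a)\ge V_g(\xi)-\varepsilon$, and averaging gives (c).
\end{proof}

Inserting $v$ into the Liouville equation bounds the cost of every feasible pair.

\begin{Corollary}[Lower Bound]\label{cor:lower}
For every Carath\'eodory cost $g$ and every $(\mu,\nu)\in\Delta$,
\begin{equation}\label{eq:lower}
\langle g,\mu\rangle+\langle\Psi,\nu\rangle\ge\langle V_g,\rho_0\rangle.
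\end{equation}
\end{Corollary}

\begin{proof}
For continuous $g$, Lemma~\ref{lem:sub} and~\eqref{eq:liouville} give, for every $\varepsilon>0$,
\begin{align*}
\langle g,\mu\rangle+\langle\Psi,\nu\rangle
&\ge-\langle\partial_tv+\nabla_xv\cdot f,\mu\rangle+\langle v(T,\cdot),\nu\rangle\\
&=\langle v(0,\cdot),\rho_0\rangle\ \ge\ \langle V_g,\rho_0\rangle-\varepsilon.
\end{align*}
A general Carath\'eodory cost belongs to $L^1([0,T];C(K\times\mathcal U))$, in which continuous functions are dense. Both sides of~\eqref{eq:lower} are $1$-Lipschitz in $g$ for the norm $\int_0^T\max_{K\times\mathcal U}|g(t,\cdot)|\,dt$ of this space. For the left side this holds because $\mu$ has time marginal $dt$, and for the right side it follows from~\eqref{eq:V}. So~\eqref{eq:lower} passes to the limit.
\end{proof}

\section{Frank--Wolfe Methods over Occupation Measures}\label{sec:fw}

\subsection{The Linear Minimization Oracle}

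At an iterate $(\mu_k,\nu_k)$, the FW method minimizes $\langle g_{\mu_k},\mu\rangle+\langle\Psi,\nu\rangle$ over $\Delta$. The next statement is Theorem~5 in the March 2026 version of~\cite{YYP}, and Theorem~6 in its revision. It is deduced from Corollary~\ref{cor:lower} in Appendix~\ref{app:lmo}.

\begin{Theorem}[Classical Solution of the FW Subproblem]\label{thm:lmo}
Let $(\mu_k,\nu_k)\in\Delta$. Suppose that $\xi\mapsto\omega_k(\xi)\in\Gamma$ is a $\rho_0$-measurable selection such that, for $\rho_0$-almost every $\xi$, the trajectory $\omega_k(\xi)$ starts at $\xi$ and attains the infimum~\eqref{eq:V} with $g=g_{\mu_k}$. Put
\[
\bar\mu_k=\int_{\mathcal X}\mu[\omega_k(\xi)]\,d\rho_0(\xi),\qquad
\bar\nu_k=\int_{\mathcal X}\nu[\omega_k(\xi)]\,d\rho_0(\xi).
\]
Then $(\bar\mu_k,\bar\nu_k)\in\Delta$, and
\[
(\bar\mu_k,\bar\nu_k)\in\argmin_{(\mu,\nu)\in\Delta}
\big(\langle g_{\mu_k},\mu\rangle+\langle\Psi,\nu\rangle\big).
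\]
\end{Theorem}

Measurability of the selection is used only to ensure that $\mu[\omega_k(\xi)]$ and $\nu[\omega_k(\xi)]$ are measurable kernels, so that the aggregated measures are defined.

As in the statement in~\cite{YYP}, the infimum~\eqref{eq:V} carries no state constraint, and the selected minimizers are required to lie in $\Gamma$. The revision of~\cite{YYP} adds the assumption that all trajectories from the prescribed initial states remain in the interior of $\mathcal X$, and takes $\ell_0$, $\Psi$ and $W$ continuous only on $\Sigma$, $\mathcal X$ and $\mathcal X-\mathcal X$. Theorem~\ref{thm:lmo} covers that setting too: extend the three functions continuously, which changes neither the subproblem nor the cost of those trajectories.

If the infimum were restricted to $\Gamma$ with no assumption of this kind, the statement would be false. Gaps caused by state constraints are known~\cite{AKRgap}, and the following is a simple instance.

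\begin{example}[Active State Constraint]
Let $\mathcal X=[-1,1]\times[-1,0]$, $\mathcal U=[-1,1]$, $f(x,u)=(u,|x_1|)$, $\ell_0=1-u^2$, $W=\Psi=0$ and $\rho_0=\delta_{(0,0)}$. Along a trajectory in $\Gamma$ from the origin, $x_2$ is nondecreasing and nonpositive. This forces $x_1\equiv0$ and $u=0$ almost everywhere, so the cost is $T$. However, the pair $\mu=dt\otimes\delta_{(0,0)}\otimes\frac12(\delta_{-1}+\delta_1)$, $\nu=\delta_{(0,0)}$ satisfies~\eqref{eq:liouville} and has cost $0$.
\end{example}

\subsection{Complexity of the Frank--Wolfe Iteration}

For completeness we also recover the convergence rate, which is Theorem~6 in the March 2026 version of~\cite{YYP}. Here $W$ is even, as the first-variation formula of~\cite{YYP} presupposes; replacing $W$ by its even part does not change $J$. Write $m=(\mu,\nu)$ and $\|m\|=\|\mu\|_{\mathrm{TV}}+\|\nu\|_{\mathrm{TV}}$. Expanding the quadratic term of $J$ gives the directional derivative
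\[
\delta J(m;m'-m)=\langle g_\mu,\mu'-\mu\rangle+\langle\Psi,\nu'-\nu\rangle .
\]
The objective is \emph{$L$-smooth} if, for all $m,m'\in\Delta$,
\[
J(m')\le J(m)+\delta J(m;m'-m)+\tfrac L2\|m'-m\|^2.
\]

\begin{Theorem}[FW Rate]\label{thm:rate}
Let $J$ be convex and $L$-smooth on $\Delta$, and let $m_0\in\Delta$. Suppose that at each step $\bar m_k=(\bar\mu_k,\bar\nu_k)$ is obtained from $m_k$ as in Theorem~\ref{thm:lmo}, and that
\[
m_{k+1}=(1-\alpha_k)m_k+\alpha_k\bar m_k,\qquad\alpha_k=\frac2{k+2}.
\]
Then, with $J^*=\inf_\Delta J$,
\[
J(m_k)-J^*\le\frac{8L(T+1)^2}{k+2}\qquad(k\ge1).
\]
The same bound holds for the fully-corrective method, in which $m_{k+1}$ minimizes $J$ over the convex hull of $m_0,\bar m_0,\dots,\bar m_k$.
\end{Theorem}

The proof, in Appendix~\ref{app:rate}, is the standard one~\cite{Jaggi,YYP}.

\section{Conclusions}\label{sec:conclusion}

The reduction of the FW subproblem to classical optimal control follows from testing the Liouville equation with the function~\eqref{eq:wv}. Measuring the error of a path in the integral equation makes the one-step inequality~\eqref{eq:step} exact. That inequality can be averaged before any derivative is taken, so no nonsmooth function is ever differentiated. The only remaining task is to compare an approximate trajectory with the true trajectory driven by the same control, and Gronwall's inequality does this.

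\appendix

\section{Proof of Theorem~\ref{thm:lmo}}\label{app:lmo}

Let $v$ be a test function. For $\rho_0$-almost every $\xi$, the chain rule along $\omega=\omega_k(\xi)$ and the optimality of $\omega$ give, respectively,
\begin{align*}
\langle v(T,\cdot),\nu[\omega]\rangle-v(0,\xi)&=\langle\partial_tv+\nabla_xv\cdot f,\mu[\omega]\rangle,\\
\langle g_{\mu_k},\mu[\omega]\rangle+\langle\Psi,\nu[\omega]\rangle&=V_{g_{\mu_k}}(\xi).
\end{align*}
Integrate both identities against $\rho_0$. The first shows that $(\bar\mu_k,\bar\nu_k)$, whose masses are $T$ and $1$, belongs to $\Delta$. The second shows that its linearized cost is $\langle V_{g_{\mu_k}},\rho_0\rangle$. By Corollary~\ref{cor:lower}, no pair in $\Delta$ costs less. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Put $d_k=J(m_k)-J^*$ and $D=8L(T+1)^2$. For every $m\in\Delta$, Theorem~\ref{thm:lmo} and convexity give
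\[
\delta J(m_k;\bar m_k-m_k)\le\delta J(m_k;m-m_k)\le J(m)-J(m_k),
\]
so the left side is at most $-d_k$. Since $\|\bar m_k-m_k\|\le2(T+1)$, smoothness yields
\[
d_{k+1}\le(1-\alpha_k)d_k+2L(T+1)^2\alpha_k^2
=\frac{k}{k+2}\,d_k+\frac{D}{(k+2)^2}.
\]
This also holds for the fully-corrective step, which minimizes $J$ over a set containing $(1-\alpha_k)m_k+\alpha_k\bar m_k$. Taking $k=0$ gives $d_1\le D/4\le D/3$. If $d_k\le D/(k+2)$, then $d_{k+1}\le D(k+1)/(k+2)^2\le D/(k+3)$. The bound follows by induction. \hfill$\square$

\end{document}
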